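# The Non-Coordination Loss of a Hybrid Spectrum and Information Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the HySIM model of Luo, Gao and Huang, a white space database and a spectrum licensee bargain over a revenue share and then compete for users. Simulations put their joint profit within 4% of the coordinated optimum. We ask how large this loss can be, keeping the model's uniform user types and zero costs. Suppose first that the parties compete in market shares and agree on an equilibrium when there are several. Then Nash bargaining loses at most 5%, for all congestion and information value functions that the model allows, and an explicit market loses more than 4.4%. Competition in prices is not equivalent to competition in market shares. Over markets without externalities, its worst-case loss is exactly $1-r^*\approx29.56\%$, where $r^*$ is the real root of $r^3-4r^2+8r-4$. We also prove that a coordinated hybrid market earns at most 8% more than a pure spectrum market, and that this bound is sharp.

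## I. Introduction

### A. Background

A geo-location database can host a market for licensed TV channels while selling its own information about unlicensed ones. Luo, Gao and Huang [1] modeled this in three layers. The database and the licensee first negotiate a commission, then compete, and finally the users choose services.

The commission must both divide the profit and restrain competition, so some profit is lost relative to an integrated firm. In [1] this is called the *non-coordination loss*, and it stays below 4% in the simulations. The journal version [2] adds operating costs and a second commission scheme, and reports a gap below 10%. Both figures are numerical. The model permits any convex congestion function and any concave information value function, and we know of no bound that covers this class.

Nearby work treats other settings. Revenue sharing can coordinate a supply chain [3]. Worst-case profit losses are known for price-only contracts [4] and for oligopolies without a contract [5], [6]. A commission paid to a rival softens competition much as partial ownership does [7]. Pabari *et al.* [8] study a platform that sets a commission and competes with its seller, for identical goods and linear demand. Here the commission is bargained, and the two externalities determine both the demand and the disagreement point.

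### B. Contributions

All results are for the model of Section II.

- *Coordinated benchmark (Section III).* Coordinated hybrid profit is at most $27/25$ of pure spectrum profit, and the constant is sharp. It is known that a lower-quality version gains nothing without externalities [9] and can gain with them [10]. We find the largest gain in this model.
- *Market share competition (Sections V and VI).* The worst-case loss under Nash bargaining lies between 4.4% and 5%. The simulated 4% is therefore close to a universal bound, but is not one. We do not determine the exact constant.
- *Price competition (Sections IV and V).* Proposition 3 of [1] asserts that market share equilibria give price equilibria. This fails even without externalities, as the classical Cournot–Bertrand comparisons [11], [12] suggest. For such markets we show that bargaining can break down, and we find the exact worst-case loss.

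## II. System Model

### A. Users and Externalities

There is a unit mass of users with types $\theta$ uniform on $[0,1]$. A fraction $x$ leases licensed channels, a fraction $y$ buys information, and the rest use the free basic service. The respective payoffs are
$$\theta L-\pi_L,\qquad \theta\big(f(1-x)+g(y)\big)-\pi_A,\qquad \theta f(1-x).$$
The sellers have no costs. Write $d=L-f$. The assumptions of [1] are as follows.

**Assumption 1.** The functions $f,g$ are non-negative and continuously differentiable on $[0,1]$. The function $f$ is non-increasing and convex, and $g$ is non-decreasing and concave. Moreover, $g>0$ on $(0,1]$ and $g<d$ on $[0,1]$.

The types $1-x$ and $1-x-y$ are indifferent between adjacent services, so
$$\pi_A=(1-x-y)g(y),\qquad \pi_L=(1-x)d(1-x)-yg(y).\tag{1}$$
The network profit $x\pi_L+y\pi_A$ is
$$W=P(x)+yg(y)(1-2x-y),\qquad P(x)=x(1-x)d(1-x).\tag{2}$$
The coordinated, pure spectrum and pure information profits are
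$$W^*=\max_{x,y\ge0,\ x+y\le1}W,\qquad P^*=\max P,\qquad Q^*=\max y(1-y)g(y).$$
They satisfy $Q^*<P^*\le W^*$.

### B. Competition and Bargaining

At commission rate $\delta$, the licensee earns $\ell=(1-\delta)x\pi_L$ and the database earns $W-\ell$. In the *market share competition game* (MSCG), they choose $x$ and $y$ subject to $x+y\le1$, and prices follow from (1). This is the game solved in [1]. In the *price competition game* (PCG), they choose $\pi_L$ and $\pi_A$.

Under disagreement the licensee earns $0$ and the database earns $Q^*$. The surplus is $S=W-Q^*$.

**Definition 1.** An *agreement* is a rate $\delta\in[0,1)$ together with a pure Nash equilibrium at that rate. It is *acceptable* if $0<\ell<S$. A *Nash bargaining solution* maximizes $\ell(S-\ell)$ over acceptable agreements. If none is acceptable, the network profit is $Q^*$.

When equilibria are unique, this is bargaining over $\delta$ alone. We have corrected three misprints in [1]: its equations (12) and (13) each have one $\eta_L$ in place of $\eta_A$, and its (14) interchanges the disagreement payoffs.

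## III. Layer III – The Coordinated Benchmark

**Theorem 1 (Value of the Hybrid Market).** *Under Assumption 1, $W^*\le\frac{27}{25}P^*$, and the constant is best possible.*

*Proof.* If $y(1-2x-y)\le0$, then $W\le P^*$. Otherwise put $z=x+y<1$. The weights $x(1-x)$ and $y(1-2x-y)$ sum to $z(1-z)$. Since $g\le d$, Jensen's inequality gives
$$W\le z(1-z)\,d(\mu),\qquad \mu=z+x(1-z-x)/z.$$
If $z\le1/3$, then $x\le z$ gives $\mu\le1-z$, so $W\le P(z)$. If $z>1/3$, then $\mu\le\bar\mu=z+(1-z)^2/(4z)<1$, so
$$W\le\frac{z(1-z)}{\bar\mu(1-\bar\mu)}P^*=\frac{16z^3}{(5z-1)(5z^2-2z+1)}P^*.$$
The bound now follows from
$$27(5z-1)(5z^2-2z+1)-400z^3=(5z-3)^2(11z-3)\ge0.$$
For sharpness, take $f(z)=1-z$, $g(y)=y$ and $L\downarrow1$. Then $P^*\to4/27$ and $W(1/5,2/5)\to4/25$. ∎

## IV. Layer II – Competition Equilibria

### A. Market Share Competition

We have $P'(x)=(1-2x)d(1-x)-x(1-x)d'(1-x)$. This decreases strictly on $[0,1/2]$, from $d(1)$ to a non-positive value, and is negative afterwards.

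For $y\in(0,1]$, put $u=yg(y)$ and $\chi=yg'(y)/g(y)\in[0,1]$. Define continuous functions $x(y)\in(0,1/2)$, $\sigma(y)$ and $\delta(y)$ by
$$P'(x)=u,\qquad \sigma=\frac{2+\chi}{1+\chi}\,y=1-(1+\delta)x.\tag{3}$$
In particular, $\sigma/2\le y\le2\sigma/3$.

**Lemma 1 (Equilibria).** *The MSCG agreements are exactly the triples $(\delta(y),x(y),y)$ with $0\le\delta(y)<1$.*

*Proof.* The licensee maximizes the single-peaked function $P(x)-xu$, so $x\le1/2$ and $\sigma=1-(1+\delta)x>0$. The database maximizes $yg(y)(\sigma-y)$. This is strictly log-concave on $(0,\sigma)$ and non-positive elsewhere. Hence $0<y<\sigma$, and the constraint $x+y\le1$ is slack. The first-order conditions (3) are therefore necessary and sufficient. ∎

We next describe a point of the curve (3) by a few numbers. As in other worst-case analyses [13], we replace concave functions by their tangents. Put
$$t=1-2x,\qquad \varepsilon=\sigma-t=(1-\delta)x.$$
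Let $h\ge d$ be the tangent to $d$ at $1-x$. It is non-decreasing and $h(0)>0$. We can therefore choose the unit of money so that
$$h(z)=a+2s(2z-1),\qquad a=1-3s^2,\qquad 0\le s<1/3.$$
With $\bar p=(1-s^2)^2$, define
$$p(T)=(1-T^2)(a+2sT)=\bar p-(T-s)^2(1+s^2+2sT).\tag{4}$$
Then $p(T)\ge4P(\frac{1-T}2)$ on $[-1,1]$, with tangency at $T=t$. Hence $\bar p\ge4P^*$ and $u=-p'(t)/2$. Writing $K=2\pi_L$, we obtain
$$u=(t-s)(1+3st),\qquad K=(1+t)(a+2st)-2u=(1-t)(a+2s+4st).\tag{5}$$
Since $u>0$, we have $t>s$. Finally, set
$$w=p(t)+\frac{4u}3(t-2\varepsilon),\qquad k=\frac{4u}{3\sigma^2},\qquad q=w-4\varepsilon K.\tag{6}$$
Then $4W=w+c_0$, where $c_0=4u(2\sigma/3-y)\ge0$. By (4), $\bar p-p(t)\le(t-s)u$, so
$$w-\bar p\ge\frac u3(3s+t-8\varepsilon).\tag{7}$$

For $T\in[0,1]$, let $V(T)=\max_{0\le Y\le T}4Yg(Y)(T-Y)$. Define $V_h$ in the same way with $h$ in place of $g$.

**Lemma 2 (Comparison).** *We have $4W^*\le\max_{[0,1]}(p+V)$ and*
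$$V(T)\le\min\{c_0+kT^3,\ 4Q^*T^2,\ V_h(T)\}.$$

*Proof.* At shares $(X,Y)$, put $T=1-2X$. Four times the profit is at most $p(T)+V(T)$ if $T\ge0$, and at most $p(0)$ if $T<0$. The bound $V\le V_h$ holds because $g\le h$. Substituting $Y=TY'$ and using $g(TY')\le g(Y')$ gives $V\le4Q^*T^2$.

For the remaining bound, let $\rho=Y/y$ and $\rho'=1+\chi(\rho-1)\ge0$. Concavity gives $Yg(Y)\le U:=u\rho\rho'$. By the AM–GM inequality,
$$4UT\le kT^3+\tfrac83\sigma U\sqrt{\rho\rho'}\le kT^3+\tfrac43\sigma U(\rho+\rho').$$
Using $\sigma(1+\chi)=y(2+\chi)$ and AM–GM once more,
$$4U(T-Y)-kT^3\le4U\big[\tfrac\sigma3(\rho+\rho')-y\rho\big]=c_0\,\rho\rho'(3-\rho-\rho')\le c_0.\qquad∎$$

### B. Price Competition

In this subsection $f$ and $g$ are constant. Normalize so that $d=1$ and $g=r\in(0,1)$. Then $W^*=1/4$ and $Q^*=r/4$.

**Proposition 1 (Non-Equivalence).** *Let $\delta\in[0,1)$ and $c=1+\delta$. The PCG has a unique pure equilibrium, in which*
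$$\pi_L=\frac{2(1-r)}{4-cr},\quad \pi_A=\frac{cr}2\pi_L,\quad x=\frac2{4-cr},\quad y=\frac{2-c}{4-cr}.\tag{8}$$
*The MSCG equilibrium instead has $\pi_L=x=(2-r)/(4-cr)$.*

*Proof.* Demand is $x=\big(1-\max\{\pi_L,\frac{\pi_L-\pi_A}{1-r}\}\big)_+$, and $y=(1-x-\pi_A/r)_+$ when $x>0$. The licensee can always earn a positive amount, so in equilibrium $x>0$ and $0<\pi_L<1$.

For $(\pi_L-1+r)_+\le\pi_A\le r\pi_L$, the database's payoff is a strictly concave quadratic with vertex $cr\pi_L/2\in(0,r\pi_L)$. For larger $\pi_A$ it is constant. Since $x>0$ forces $\pi_A>\pi_L-1+r$, the database must be at the vertex. The licensee's first-order condition is then $2\pi_L=1-r+\pi_A$, which gives (8).

Conversely, both choices in (8) are global optima, because $\pi_L<1-r$ and the licensee's payoff is concave where it is positive. For the MSCG, (3) reads $1-2x=ry$ and $2y=1-cx$. ∎

## V. Layer I – Commission Bargaining

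### A. Market Share Competition

The main step is an inequality between finitely many real numbers, proved in the Appendix.

**Lemma 3.** *Let $0\le s\le1/3$, $s<t<0.4832$, $\varepsilon\ge0$ and $\sigma=t+\varepsilon\le(1+3t)/4$. Define $u,K,w,k,q$ by (5) and (6). If $w\le a+2st$ and $q\ge3u/(2\sigma)$, then for all $T\in[0,1]$,*
$$w\ge0.95\big(p(T)+\min\{kT^3,qT^2,V_h(T)\}\big).$$

**Theorem 2 (The 95% Guarantee).** *Consider the MSCG under Assumption 1.*

*(a) Every agreement with $\ell\le S/2$ has $W\ge0.95\,W^*$.*

*(b) A Nash bargaining solution exists, and every such solution has $W\ge0.95\,W^*$.*

*Proof.* (a) We check the hypotheses of Lemma 3. Since $y\pi_A\le Q^*$, we have $S\le x\pi_L$, and so $\delta\ge1/2$. Thus $\sigma\le(1+3t)/4$ and $y\le(1+3t)/6$. The inequality $u\le yh(y)$ can be written as
$$(a-2s)t+s(3t-1)(1+t)\le(a-2s)y+4sy^2.$$
If $t\ge0.4832$, then $y<t$ and $4y^2\le(1+3t)^2/9<(3t-1)(1+t)$, a contradiction. Hence $t<0.4832$ and $y\le2\sigma/3<1/2$.

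Next,
$$w\le4W\le(1-t^2)d(1-x)+t^2g(y)\le d(1-x)=a+2st.$$
Since $8\ell=4\varepsilon K$, the condition $\ell\le S/2$ says that $q\ge4Q^*-c_0$. Also $4Q^*\ge g(1/2)\ge u/y$. Therefore
$$q-\frac{3u}{2\sigma}\ge u\Big(\frac{2\sigma}3-y\Big)\Big(\frac3{2\sigma y}-4\Big)\ge0.$$
By Lemma 2, $V-c_0\le\min\{kT^3,qT^2,V_h\}$. Lemma 3 now gives $4W-c_0\ge0.95(4W^*-c_0)$, which proves (a).

(b) We first find an agreement that splits the surplus equally. Let $y_0$ be the largest $y$ with $\delta(y)\ge1$, or $0$ if there is none. Since $\delta(1)<0$, we have $y_0<1$.

As $y\downarrow y_0$, we have $\varepsilon\to0$, so $\delta\to1$ and $\ell\to0$. For $y_0=0$ this follows from $0<\varepsilon\le\sigma\le2y$. The limit of $W$ is at least $P^*>Q^*$. This follows from (7) if $y_0>0$, and from $P'(x)=u\to0$ if $y_0=0$. Hence $2\ell<S$ just above $y_0$.

At the first later point with $\delta=1/2$, we have $2\ell=x\pi_L\ge S$. By continuity, some agreement has surplus $S_0=2\ell>0$, and (a) applies to it.

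Since $\ell\le2y\pi_L$, the agreements with $\ell(S-\ell)\ge S_0^2/4$ form a compact set of values $y>0$. A bargaining solution therefore exists. Any solution satisfies $S^2/4\ge\ell(S-\ell)\ge S_0^2/4$, the standard comparison of the Nash and equal-split solutions. So $S\ge S_0$. ∎

### B. Price Competition

**Theorem 3 (Loss under Price Competition).** *Over markets with constant $f$ and $g$, the minimum ratio of bargained PCG profit to $W^*$ is the real root $r^*\approx0.7044$ of $r^3-4r^2+8r-4$. An acceptable agreement exists if and only if $r=g/d<r^*$.*

*Proof.* Let $\omega(r)=1-r^2/(2-r)^2$. This function is concave, and $\omega(r)>r$ exactly when $r<r^*$. From (8),
$$\omega-4W=4r\ell\left[\frac1{2-r}+\frac{(1-\delta)r}{(4-2r)^2}-\frac c4\right]\in(0,4r\ell).\tag{9}$$
If $r\ge r^*$, then $4W<\omega\le4Q^*$ for every $\delta<1$. Bargaining fails, and the ratio is $r$.

Let $r<r^*$. As $\delta\to1$, we have $\ell\to0$ and $S\to(\omega-r)/4>0$. At $\delta=1/2$, we have $2\ell\ge S$. So some acceptable agreement has $2\ell=S$. There, (9) gives $\omega-4W\le0.4(4W-r)$, that is,
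$$4W\ge(\omega+0.4r)/1.4.$$
The right side is concave in $r$. It equals $5/7>r^*$ at $r=0$ and $r^*$ at $r=r^*$, so it is at least $r^*$. As in Theorem 2(b), a bargaining solution exists and earns at least as much. ∎

By (9), the ratio also tends to $r^*$ as $r\uparrow r^*$. The worst case is thus approached by markets in which bargaining succeeds.

## VI. A Market That Loses More Than 4%

Take $L=7$ and $f(z)=4-4z$, and put $g_0(y)=\min\{13y,3+4y\}$. Let $g$ satisfy Assumption 1 and $g_0-10^{-4}\le g\le g_0$. Such a $g$ is obtained by lowering the second piece slightly and rounding the corner.

**Proposition 2.** *In this market, every acceptable MSCG agreement has $W<0.956\,W^*$.*

*Proof.* Direct evaluation gives $W^*\ge W(0.212,1/3)>1.378$ and $1.2965<Q^*<P^*<1.2966$. By Theorem 1, $S<0.104$. In the original money unit, every equilibrium has
$$P=\tfrac14(1-t^2)(5+2t),\qquad u=3t^2+5t-1,\qquad \pi_L=\tfrac12(1-t)(7+4t).$$
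Since $y\le2/3$, we have $u\le34/9$ and so $t<0.7$. Since $y\ge\sqrt{u/13}$,
$$W\le\overline W(t):=P+u\big(t-\sqrt{u/13}\big),\qquad \ell\ge E(t)\pi_L,\qquad E(t):=\tfrac32\sqrt{u/13}-t.$$
The function $E$ is concave, and $\overline W'=u/2-Eu'$. At $t=0.229,\ 0.236,\ 0.3,\ 0.7$, the values of $E$ round to $-0.0003,\ 0.0091,\ 0.0651,\ 0.1289$. There are three ranges.

- For $t\le0.236$, either $E<0$, or $u>0.3$ and $Eu'<0.06$. Hence $\overline W$ increases, and $W\le\overline W(0.236)<1.3171$.
- For $0.236\le t\le0.3$, we have $W\le1.3171+0.39(t-0.236)$ and $\ell\ge2.87\,(0.009+0.87(t-0.236))$. Hence $W-\ell<Q^*$.
- For $0.3\le t\le0.7$, the product $E\pi_L$ is log-concave and exceeds $0.18$ at both ends. Hence $\ell>S$.

Only the first range can be acceptable, and $1.3171/1.378<0.956$. ∎

In this market too little information is sold. Every acceptable agreement has $y<0.17$, while the better coordinated plan has $y=1/3$.

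## VII. Conclusion

Under market share competition, Nash-bargained revenue sharing keeps at least 95% of the coordinated profit throughout the HySIM model, and 95.6% cannot be guaranteed. Under price competition it can keep only about 70.4%, even without externalities. The exact market share constant remains open, as does the worst case of price competition with externalities.

## Appendix: Proof of Lemma 3

Suppose the inequality fails at some $T$.

### A. Excluding Small Values of $T$

In this subsection only, divide $u,K,k,q,p$ by $w$, which is positive because $w\ge q>0$. Put $\xi=4\varepsilon K=1-q\in[0,1)$. The hypotheses and (5) give
$$u\le\tfrac23q\sigma,\qquad K\ge1+t-2u,\qquad K\ge1-t>\tfrac12,\qquad \sigma<0.613.$$
Therefore
$$1-K\le2u-t\le\frac{(1-4\xi)t}3+\frac{\xi(1-\xi)}{3K}\le\max\Big\{\frac t3,\frac1{12K}\Big\}.$$
For $\xi\ge1/4$, the last step uses $\xi(1-\xi)\le1/4$. For $\xi<1/4$, it compares with the convex combination having weights $1-4\xi$ and $4\xi$. It follows that $K>0.8389$, and so $1/(27K^2)<1/19$.

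Let $\Delta=p(T)+\min\{kT^3,qT^2\}-1$, so that $\Delta>1/19$. With $\tau=T-t$,
$$p(T)-p(t)=-2u\tau-\tau^2(a+4st+2sT)/w\le-2u\tau-\tau^2.$$
Hence $\Delta\le4u\varepsilon-2u\tau-\tau^2+k(T^3-\sigma^3)$. This rules out three ranges.

*(i) $T\le\sigma/2$.* Using $\sigma\ge3u/(2q)$ and then maximizing over $u$,
$$\Delta\le4u\varepsilon+u^2-\tfrac76u\sigma\le\frac{16q\varepsilon^2}{7-4q}=\frac{q\xi^2}{K^2(3+4\xi)}\le\frac1{28K^2}.$$

*(ii) $\sigma/2\le T\le\sigma$.* Here $k(\sigma^3-T^3)\ge2u(\sigma-T)$, so $\Delta\le2u\varepsilon$. From $t\ge(4\sigma-1)/3$ we get $K\ge(2+4\sigma\xi)/3$. Since $\sigma<5/8$,
$$\Delta\le\frac{\sigma\xi(1-\xi)}{2+4\sigma\xi}\le\frac{5\xi(1-\xi)}{16+20\xi}\le\frac1{20}.$$

*(iii) $\sigma\le T\le1.02\sigma$.* Using $u\le0.409q$ and $q\le1-3.35\varepsilon$,
$$\Delta\le2u\varepsilon-\varepsilon^2+0.042u\sigma\le(0.818\varepsilon+0.0106)(1-3.35\varepsilon)-\varepsilon^2<0.052.$$

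Thus $T>1.02\sigma$, and $\Delta\le qT^2-\frac43u(T-2\varepsilon)$. If $T\le2\varepsilon$, then $u\le2qT/3$ gives
$$\Delta\le qT(T+16\varepsilon)/9\le4q\varepsilon^2\le1/(27K^2).$$
So $T>2\varepsilon$, and $\Delta\le T^2$. If $u\ge\frac32KT^2$, then $\Delta\le T^2(1-2KT)\le1/(27K^2)$. We conclude that
$$T>1.02\sigma,\qquad T^2>\tfrac1{19},\qquad u<\tfrac32KT^2.\tag{10}$$
These conditions do not depend on the division by $w$, which we now undo.

### B. Lowering $\varepsilon$

Fix $s,t,T$, and hence $u$ and $K$. As $\varepsilon$ decreases, $w$ in (6) grows at rate $8u/3$. The quantities $kT^3$ and $qT^2$ grow at rates $\frac{8u}3(T/\sigma)^3$ and $(4K+\frac{8u}3)T^2$. By (10), both rates are at least $\frac{20}{19}\cdot\frac{8u}3$.

The failure therefore persists while we lower $\varepsilon$, until either $\min\{kT^3,qT^2\}\ge V_h(T)$ or $\varepsilon=0$. From now on we use the new values. We still have $T\ge\sigma$ and (7). For some $\varphi\in(0,1]$,
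$$w<0.95\big(p(T)+\varphi V_h(T)\big),\qquad kT^3\ge\varphi V_h(T).\tag{11}$$
Moreover, if $\varepsilon>0$, then $\varphi=1$ and $qT^2\ge V_h(T)$.

### C. Two Bounds on $V_h$

Let $K_0=(1-s)(1+s)^2$. Choosing $Y=T(1+s)/2$ gives
$$V_h(T)\ge K_0(1-3s+2sT)T^2=\big(\bar p-2sK_0(1-T)\big)T^2.\tag{12}$$
For an upper bound, the maximizing $Y$ lies in $[T/2,2T/3]$, as in (3). Put $v=2Y-T\in[0,1/3]$ and $\zeta=2T-1-v$. Expanding,
$$p(T)+V_h(T)=a+\tfrac s2(1+v)-(a-\tfrac32s)v^2-\tfrac52sv^3-\tfrac s2(1-v)\zeta^2.$$
For $\lambda\ge0$, add $\lambda sT=\lambda s(1+v+\zeta)/2$. Use $v^3\ge0.2v^2-0.01v$ and $1-v\ge2/3$, and maximize the two resulting quadratics. This gives
$$p(T)+V_h(T)+\lambda sT\le a+\frac{(1+\lambda)s}2+\frac{3\lambda^2s}{16}+\frac{(1.05+\lambda)^2s^2}{16(a-s)}.\tag{13}$$

### D. Restricting the Parameters

Let $N=w-\bar p$. Since $t<1/2$,
$$K_0-K=(t-s)\big((1-s)^2+4st\big)\le(t-s)(1+s^2)\le(t-s)K_0.$$
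If $\varepsilon>0$, then $qT^2\ge V_h(T)$ and (12) give
$$4\varepsilon(1-t+s)\le N/K_0+2s(1-T).\tag{14}$$
So $N<0$ would imply $\varepsilon\le s/2$, contradicting (7). Thus $N\ge0$.

By (11) and (13) with $\lambda=0$,
$$N<-0.05+0.475s-0.85s^2-s^4+\frac{0.0655s^2}{a-s}.$$
As $a-s\ge1/3$, the right side is negative for $s\le1/8$. Hence $s>1/8$, and
$$(a-s)(1+18s^2)-1=s(1-3s)(18s^2+12s-1)\ge0.$$
With $G(s)=0.05(1/s-4.75)^2$, we obtain
$$N<-0.05+0.475s-0.76s^2=s^2\big(0.368125-G(s)\big)<0.086s.\tag{15}$$

Put $e=\varepsilon/s$, $j=(t-s)/s$ and $\kappa=1+3st$. Since $K_0>1.1$, (14) and (15) give
$$2e(1-sj)\le1.04-T.\tag{16}$$
This also holds when $\varepsilon=0$. Substituting $T\ge s(1+j+e)$ shows first that $e<1/2$, and then that
$$e\le\frac{1.04-s}{2+s}<0.431.\tag{17}$$
Inequality (7) now reads $N\ge\frac13\kappa s^2j(4+j-8e)$.

If $j\ge3/4$, this gives $N\ge0.3255(1+5.25s^2)s^2$. That contradicts (15): for $s\ge0.16$ the coefficient of $s^2$ exceeds $0.369$, and for $s<0.16$ we have $G>0.11$. Hence $j<3/4$ and $\kappa<1+5.25s^2$.

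### E. A Lower Bound on $N$

On $[0,\frac34]\times[0,0.44]$, let
$$\Phi(j,e)=j(4+j-8e)-\frac{10j}{(1+j+e)^2}.$$
This function is concave in $e$ and satisfies $\Phi_{jj}\ge2$. In particular, $\Phi(j,e)\ge\Phi(j_0,e)-\Phi_j(j_0,e)^2/4$ for any $j_0\in[0,\frac34]$. We use three points.

| $(j_0,e)$ | lower bound on $\Phi$ | upper bound on $\lvert\Phi_j\rvert$ |
|---|---|---|
| $(0.2,\ 0)$ | $-0.549$ | $0.23$ |
| $(0.33,\ 0.3)$ | $-0.606$ | $0.03$ |
| $(0.46,\ 0.44)$ | $-0.842$ | $0.03$ |

Concavity in $e$ gives $\Phi\ge-0.61-1.7(e-0.3)_+$.

Now $j/(1+j+e)^2=3ks/(4\kappa)$. Put $m=2.5K_0s(1-3s)$. Then (11) and (12) yield
$$\frac N{s^2}\ge\varphi\Big(\frac mT+5K_0s^2\Big)-\frac\kappa3\big(0.61+1.7(e-0.3)_+\big).\tag{18}$$
Let $\beta=0.61$ for $s\le0.23$ and $\beta=0.72$ otherwise. Set
$$M=s^2\Big[m\big(3-\tfrac94T\big)+5K_0s^2-\tfrac\beta3(1+5.25s^2)\Big].$$
We claim that
$$N\ge\varphi M-(1-\varphi)\bar p/20.\tag{19}$$
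Since $1/T\ge3-\frac94T$, this follows from (18) in each of three cases.

- If $\varepsilon=0$, use $0.61\kappa s^2/3<0.034<\bar p/20$, which holds because $\kappa<3/2$.
- If $\varepsilon>0$ and $s>0.23$, then $\varphi=1$. By (17), $e<0.364$, so $0.61+1.7(e-0.3)_+<\beta$.
- If $\varepsilon>0$ and $s\le0.23$, then $\varphi=1$, $\kappa<1.278$ and $sj<0.1725$. Also $m>0.2$, because $m$ is log-concave in $s$ and exceeds $0.2$ at $1/8$ and at $0.23$. By (16),
$$\tfrac{1.7}3\kappa(e-0.3)_+\le0.44(0.55-T)_+\le m\big(\tfrac1T-3+\tfrac94T\big).$$
The last step uses $0.2/T+0.89T\ge2\sqrt{0.178}>0.842$.

### F. The Contradiction

Apply (13) with $\lambda=45ms/19$. Since $K_0\le32/27$ and $s^2(1-3s)\le4/243$, we have $\lambda<0.1156$. The terms in $T$ cancel, leaving
$$\bar p+M-0.95\big(p(T)+V_h(T)\big)\ge s^2\big(G(s)+H(s)\big),$$
where
$$H(s)=K_0s(4.56-8.68s)+(1-1.75\beta)s^2-\frac{0.0807}{1-s-3s^2}-\frac\beta3-0.2782.$$
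For fixed $\beta$, each term of $H$ is concave on $[0,1/3]$. For the first term, the second derivative is $-8.24-79.44s+49.44s^2+173.6s^3<0$. It therefore suffices to check the endpoints of the following intervals.

| interval for $s$ | $\beta$ | lower bounds on $H$ at the endpoints | concave lower bound on $G$ |
|---|---|---|---|
| $[1/8,\ 0.16]$ | $0.61$ | $-0.100,\ -0.016$ | $0.11$ |
| $[0.16,\ 0.18]$ | $0.61$ | $-0.016,\ 0.020$ | $0.03$ |
| $[0.18,\ 0.23]$ | $0.61$ | $0.020,\ 0.069$ | $0$ |
| $[0.23,\ 1/4]$ | $0.72$ | $0.022,\ 0.022$ | $0$ |
| $[1/4,\ 1/3]$ | $0.72$ | $0.022,\ -0.131$ | $0.6-0.15/s$ |

The last bound on $G$ is $z^2\ge3z-9/4$ with $z=4.75-1/s$.

Thus $G+H>0$, and so $\bar p+M\ge0.95(p(T)+V_h(T))$. By (19) and $\bar p\ge p(T)$,
$$w\ge\varphi(\bar p+M)+0.95(1-\varphi)\bar p\ge0.95\big(p(T)+\varphi V_h(T)\big).$$
This contradicts (11). ∎
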